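# A SHORT PROOF OF THE DANTZIG–FOLKMAN–SHAPIRO RANK THEOREM

Claude

*Autonomous unpublished manuscript*

## PREFACE

This note returns to the 1966 Memorandum of Dantzig, Folkman and Shapiro [1] on the stability of constrained minima. The theorems are theirs, and the aim is to shorten the proofs. A label such as "DFS II.2.2" refers to the numbering of the Memorandum.

## ABSTRACT

Let a sequence of solvable finite systems of linear inequalities converge coefficientwise. Dantzig, Folkman and Shapiro proved that the solution sets converge to that of the limit system, provided that the rows which are implicit equalities in the limit eventually have no greater rank than they have in the limit. We derive this theorem from one elementary inequality on a fixed subspace and a dimension count, with no appeal to duality. Short proofs are also given of their converse, their multiplier criterion, and their characterization of the closedness of the minimum set.

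## CONTENTS

Part I. Arbitrary Constraint Sets (Sections I.1, I.2)

Part II. Linear Inequalities (Sections II.1, II.2, II.3)

References

## A SHORT PROOF OF THE DANTZIG–FOLKMAN–SHAPIRO RANK THEOREM

When does a limit of solutions of perturbed minimization problems solve the unperturbed problem? The answer in [1] has two stages. The first, which is easy, turns the question into one about convergence of the constraint sets. The second gives a sharp condition for that convergence when the constraints are linear: the implicit equalities, meaning the inequalities that are tight at every feasible point, must not gain rank. This Rank Theorem, DFS II.2.2, is the hardest result of [1] and the source of most of its applications, and we take it as the main theorem.

The original proof first establishes a multiplier criterion (DFS II.2.1), using separation and multipliers of minimal support. It then obtains a positive dependence among the implicit equalities from Motzkin's theorem and shows that the dependence survives perturbation. Finally it builds an auxiliary sequence of systems, proves that this sequence converges, and verifies the criterion for it.

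None of those steps is needed here. We keep only the averaging argument that supplies a point at which the other inequalities are strict (DFS II.2.3). Let $V$ be the row space of the *unperturbed* implicit equalities, and let $A^r$ be their perturbed matrix. A standard compactness argument gives

$$\gamma\|v\|\le\|(A^rv)^+\|\qquad(v\in V)$$

for some $\gamma>0$ and all large $r$. This inequality is used twice. It shows that $A^r$ is one-to-one on $V$, so that by the rank hypothesis a correction restoring these constraints can be taken in $V$. It then shows that the correction is small.

Later work on the subject is surveyed by Wets [2]. The closest treatment known to us is that of Bank, Guddat, Klatte, Kummer and Tammer [3, Chapter 3], who isolate the subsystem of implicit equalities and work with its varying lineality space, assumed to have constant dimension. That reduction is therefore not new. Neither are linear perturbation estimates under rank hypotheses, which go back to Daniel [4]. Our accounts of [3] and [4] are from memory, and we have not compared our argument line by line with the proofs in [2–4]. For nonlinear systems, Mehlitz and Minchenko [5, Theorem 3.3 and Lemma 2.5] reach a related conclusion through Lagrange multipliers, assuming convexity, local boundedness and a different constraint qualification.

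The saving in the present proof comes from holding $V$ fixed. There is no need to show that kernels, projections, generalized inverses or multipliers converge. No error bound is quoted, and no subsequence is extracted.

Part I treats the first stage. Part II proves the Rank Theorem, its converse and the multiplier criterion, each under its original hypotheses. A reader who wants only the Rank Theorem needs (I.1.1), Section II.1, Lemma II.2.1 and Theorem II.2.2. We do not revisit the results of [1] on unique minimizers or its construction DFS II.1.5.

# I

# ARBITRARY CONSTRAINT SETS

## Section I.1

For subsets $S_r$ of a metric space $X$, put

$$\varliminf S_r=\{x\mid d(x,S_r)\to0\},\qquad \varlimsup S_r=\{x\mid \liminf_{r\to\infty} d(x,S_r)=0\},$$

where $d(x,\emptyset)=\infty$. These are the *inner* and *outer limits*. The first consists of the limits of sequences with $x_r\in S_r$ for large $r$, and the second allows passage to a subsequence. When they agree, we write $\lim S_r$. The triangle inequality gives:

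**(I.1.1)** The inner limit is closed.

Write $M(\varphi|S)$ for the set of points of $S$ that minimize the real function $\varphi$ over $S$. The next fact and its proof are as in DFS I.2.2.

**(I.1.2)** If $\varliminf S_r=S$, and continuous functions $\varphi_r$ converge to a continuous $\varphi$ uniformly on compact sets, then $\varliminf M(\varphi_r|S_r)\subset M(\varphi|S)$.

Indeed, let $x_r\in M(\varphi_r|S_r)$ tend to $x$. Then $x\in S$. Any $y\in S$ is a limit of points $y_r\in S_r$. A convergent sequence together with its limit is compact, so $\varphi_r(x_r)\le\varphi_r(y_r)$ yields $\varphi(x)\le\varphi(y)$.

## Section I.2

A set-valued function $F$ is *closed at* $t_0$ if $\varliminf F(t_r)\subset F(t_0)$ whenever $t_r\to t_0$. The following theorem combines DFS I.2.1 and I.2.2. The proof is the original one with simpler test functions.

**Theorem I.2.1.** Let $T$ and $X$ be metric spaces, let $H(t)\subset X$ for $t\in T$, and let $t_0\in T$. These conditions are equivalent:

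(a) For every continuous real $\varphi$ on $X$, the function $t\mapsto M(\varphi|H(t))$ is closed at $t_0$.

(b) Whenever $t_r\to t_0$, the set $\varliminf H(t_r)$ is $\emptyset$ or $H(t_0)$.

(c) Whenever $t_r\to t_0$ and continuous $\varphi_r$ converge to a continuous $\varphi$ uniformly on compact sets, $\varliminf M(\varphi_r|H(t_r))\subset M(\varphi|H(t_0))$.

**Proof.** By (I.1.2), (b) implies (c), and (c) contains (a). Assume (a). The choice $\varphi=0$ gives $\varliminf H(t_r)\subset H(t_0)$. Suppose that this inner limit contains a point $x$ but omits a point $y\in H(t_0)$. Pass to a subsequence on which $d(y,H(t_r))\ge\epsilon>0$. The function $\varphi=\min(d(\cdot,y),\epsilon)$ equals $\epsilon$ on all these sets, so $M(\varphi|H(t_r))=H(t_r)$. By (a), $x$ minimizes $\varphi$ on $H(t_0)$. This is impossible, since $\varphi(x)=\epsilon$ and $\varphi(y)=0$. Q.E.D.

# II

# LINEAR INEQUALITIES

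## Section II.1

Throughout Part II, $f$ and $f^r$ are affine maps from the Euclidean space $E^n$ to $E^m$, and $f^r\to f$ coefficientwise. Inequalities between vectors are read componentwise, and $y^+$ has components $\max(y_i,0)$. Put

$$H(f)=\{x\mid f(x)\le0\},\qquad I=\{i\mid f_i=0\text{ on }H(f)\},\qquad J=\{1,\dots,m\}\setminus I.$$

A subscript $I$ or $J$ selects the corresponding components. Let $A$ and $A^r$ be the matrices of the linear parts of $f_I$ and $f_I^r$, and let

$$V=(\ker A)^\perp,\qquad\text{so that}\quad \dim V=\operatorname{rank}A.$$

Either index set may be empty. Conditions indexed by it are then vacuous, and a matrix with no rows has rank zero. Call $x\in H(f)$ a *slack point* if $f_J(x)<0$. We need two routine facts.

**(II.1.1)** $\varlimsup H(f^r)\subset H(f)$.

This holds because $f^r(x_r)\to f(x)$ along any subsequence on which $x_r\to x$.

**(II.1.2)** The slack points are dense in $H(f)$.

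To see this, choose for each $j\in J$ a point $x_j\in H(f)$ with $f_j(x_j)<0$. If $x\in H(f)$ and $t>0$ is small, then $x+t\sum_{j\in J}(x_j-x)$ is a convex combination of points of $H(f)$ with positive weight on every $x_j$. It is therefore a slack point.

## Section II.2

We begin with the inequality, which requires no hypothesis on ranks.

**Lemma II.2.1.** If $H(f)$ is nonempty, there is a $\gamma>0$ such that, for all large $r$,

$$\gamma\|v\|\le\|(A^rv)^+\|\qquad\text{for every }v\in V.\tag{1}$$

**Proof.** Let $x$ be a slack point. If $v\in V$ and $Av\le0$, then $x+tv\in H(f)$ for small $t>0$. Hence $tAv=f_I(x+tv)=0$, and so $v=0$. Thus the continuous function $\|(Av)^+\|$ is positive on the compact unit sphere of $V$, and has a lower bound $2\gamma>0$ there. Once $\|A^r-A\|\le\gamma$ in operator norm, (1) holds on that sphere, and by homogeneity on all of $V$. Q.E.D.

**Theorem II.2.2 (Rank Theorem, DFS II.2.2).** If

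$$\limsup_{r\to\infty}\operatorname{rank}A^r\le\operatorname{rank}A,\tag{2}$$

then $\lim H(f^r)=H(f)$, or else infinitely many $H(f^r)$ are empty (and then so is $\varliminf H(f^r)$).

**Proof.** Suppose that there are points $z_r\in H(f^r)$ for all large $r$. By (II.1.1) we may assume that $H(f)$ is nonempty, and by (II.1.2) and (I.1.1) we need only show that each slack point $x$ lies in $\varliminf H(f^r)$.

Let $r$ be large. By (1), $A^r$ is one-to-one on $V$. By (2), its rank is at most $\dim V$. Hence $A^rV$ is the whole range of $A^r$, and some $v_r\in V$ satisfies $A^rv_r=A^r(z_r-x)$. Then

$$f_I^r(x+v_r)=f_I^r(z_r)\le0,$$

that is, $A^rv_r\le-f_I^r(x)$. Using (1) again,

$$\gamma\|v_r\|\le\|(A^rv_r)^+\|\le\|f_I^r(x)\|\to\|f_I(x)\|=0.\tag{3}$$

Consequently $f_J^r(x+v_r)\to f_J(x)<0$. So $x+v_r\in H(f^r)$ for large $r$, and $x+v_r\to x$. Q.E.D.

To see what happens when (2) fails, take the wedges $0\le x_2\le x_1/r$ in the plane, an example noted in [6]. Their matrices have rank two and the limit matrix has rank one. The wedges converge to a half-line, although the limit system defines a whole line.

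The lemma also shows that such a loss can always be arranged when the rank jumps. We use one standard form of the separation theorem [7, Corollary 11.7.3]: a convex cone in $E^n$ other than $E^n$ itself lies in a half-space $\{u\mid w\cdot u\le0\}$ with $\|w\|=1$.

**Theorem II.2.3 (DFS II.2.6).** Suppose that $H(f)$ is nonempty and (2) fails. Then there are vectors $c^r\to0$ in $E^m$, with $c_J^r=0$, for which $\varliminf H(f^r+c^r)$ is a nonempty proper subset of $H(f)$.

**Proof.** As in [1], take a slack point $x$ and set $c_I^r=-f_I^r(x)$ and $c_J^r=0$. Then $c^r\to0$. With $K_r=\{u\mid A^ru\le0\}$ we have, for large $r$,

$$x\in H(f^r+c^r)\subset x+K_r.\tag{4}$$

So $L=\varliminf H(f^r+c^r)$ contains $x$, and $L\subset H(f)$ by (II.1.1).

There are infinitely many $r$ for which (1) holds and $\operatorname{rank}A^r>\dim V$. For such an $r$, choose $u$ with $A^ru\notin A^rV$. If both $u$ and $-u$ belonged to $K_r+V$, we would have

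$$A^rv\le A^ru\le A^rv'\qquad\text{for some }v,v'\in V.$$

Applying (1) to $v-v'$ would give $v=v'$, and then $A^ru=A^rv$, contrary to the choice of $u$. Hence the convex cone $K_r+V$ is not $E^n$, and some unit vector $w_r$ has nonpositive inner product with all its elements. Since the cone contains the subspace $V$, we have $w_r\in V^\perp=\ker A$.

Let $w$ be a cluster point of the $w_r$. By (4), $w\cdot(y-x)\le0$ for every $y\in L$. But $Aw=0$ and $\|w\|=1$, so for small $t>0$ the point $x+tw$ lies in $H(f)$ and not in $L$. Q.E.D.

The multiplier criterion is no longer needed for the Rank Theorem, but it has its own interest because it allows a convex side constraint. We prove it by the quadratic penalty method of McShane [8]. The observation that the resulting multiplier is supported on violated constraints is familiar from the enhanced Fritz John conditions [9].

Let $\Delta=\{\theta\in E^m\mid\theta\ge0,\ \sum_i\theta_i=1\}$, and for $\theta\ge0$ let $\operatorname{carr}\theta=\{i\mid\theta_i>0\}$.

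**Theorem II.2.4 (DFS II.2.1).** Let $C\subset E^n$ be closed and convex. Assume that whenever $\theta\in\Delta$ and $\theta\cdot f\ge0$ on $C$, there is for every large $r$ a $\theta^r\in\Delta$ with $\operatorname{carr}\theta^r\subset\operatorname{carr}\theta$ and $\theta^r\cdot f^r\le0$ on $C$. Then

$$\lim\,(H(f^r)\cap C)=H(f)\cap C.$$

**Proof.** The outer limit lies in $H(f)\cap C$, by (II.1.1) and the closedness of $C$. Suppose that some $x\in H(f)\cap C$ is not in the inner limit. Then, along a subsequence, $H(f^r)$ misses $N=B\cap C$, where $B$ is a fixed closed ball of positive radius about $x$.

Let $x_r$ minimize $\|f^r(\cdot)^+\|^2$ on the compact convex set $N$, and put $p_r=f^r(x_r)^+\ne0$. The derivative of $(s^+)^2$ is $2s^+$, so differentiation along the segment from $x_r$ to any $y\in N$ gives

$$p_r\cdot f^r(y)\ge p_r\cdot f^r(x_r)=\|p_r\|^2>0.$$

Scale the $p_r$ to lie in $\Delta$, and pass to a subsequence on which they converge to some $\theta\in\Delta$. Then $\theta\cdot f\ge0$ on $N$, while $\theta\cdot f(x)\le0$. Thus the affine function $\theta\cdot f$ has a local minimum on $C$ at $x$, with value zero. By convexity, $\theta\cdot f\ge0$ on all of $C$, and the hypothesis supplies the $\theta^r$. For large $r$ in the subsequence,

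$$\operatorname{carr}\theta^r\subset\operatorname{carr}\theta\subset\operatorname{carr}p_r=\{i\mid f_i^r(x_r)>0\}.$$

Hence $\theta^r\cdot f^r(x_r)>0$, contradicting $\theta^r\cdot f^r\le0$ on $C$. Q.E.D.

## Section II.3

We close with two consequences. The first returns to the minimum sets, and the second records what the proof of Theorem II.2.2 gives beyond convergence.

**Corollary II.3.1.** Assume (2), and let continuous functions $\varphi_r$ on $E^n$ converge to $\varphi$ uniformly on compact sets. Then

$$\varlimsup M(\varphi_r|H(f^r))\subset M(\varphi|H(f)).$$

**Proof.** Given a point of the outer limit, pass to a subsequence along which it is a limit of minimizers. On that subsequence (2) still holds and the sets $H(f^r)$ are nonempty. Apply Theorem II.2.2 and (I.1.2). Q.E.D.

**Corollary II.3.2.** Assume (2), let $x$ be a slack point, and let $\gamma$ be as in Lemma II.2.1. For every sufficiently large $r$ (depending on $x$) for which the subsystem $f_I^r\le0$ is solvable, the full system $f^r\le0$ is solvable, and

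$$d(x,H(f^r))\le\gamma^{-1}\|f_I^r(x)-f_I(x)\|.$$

**Proof.** The only property of $z_r$ used in the proof of Theorem II.2.2 was $f_I^r(z_r)\le0$. The estimate is (3). Q.E.D.
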